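# The Speed Limit of Safeguarded Inertial Forward-Backward Algorithms for Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial algorithms for fixed point and bilevel problems often clip the $n$-th inertial displacement to a prescribed length $\tau_n$. We determine how much acceleration this safeguard permits when $\{n\tau_n\}$ is nonincreasing. We consider convex composite problems in an infinite-dimensional Hilbert space, with an $L$-Lipschitz gradient and a minimizer within distance $R$ of the starting point. Among deterministic forward-backward methods with bounded stepsizes, which may use the length $\tau_n$ in any direction, the least worst-case error of the $N$-th iterate is $LR^2$ divided by
$$\max\Big\{N,\ \min_{1\le n\le N}n^2\exp\big(\kappa(\tau_n+\dots+\tau_{N-1})^2/R^2\big)\Big\},$$
in the following sense: up to constant factors, this is an upper bound for every $\kappa<2$ and a lower bound for every $\kappa>2$. One clipped inertial term attains the upper bound. In particular, acceleration begins when $\tau_n$ has order $1/(n\sqrt{\ln n})$, and the rate $O(N^{-2})$ is attainable exactly when $\inf_n n\tau_n>0$. We also show that the worst-case distance a deterministic local method must travel to minimize a smooth convex function to a small accuracy $\varepsilon$ is $R\sqrt{\frac12\ln(LR^2/\varepsilon)}$, up to an additive error of $3R$.

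*2020 Mathematics Subject Classification.* 90C25; 65K10; 90C60; 47H10.

*Key words and phrases.* inertial algorithm; double inertial algorithm; safeguard; forward-backward algorithm; lower complexity bound; path length.

## 1. Introduction

Many algorithms of convex optimization are fixed point iterations, and inertia is the usual means of speeding them up. An important example is the convex bilevel problem
$$\min_{x\in\Gamma}\phi(x),\tag{1.1}$$
where $\phi$ is strongly convex on a real Hilbert space $\mathcal H$ and $\Gamma$ is the solution set of the inner problem
$$\min_{x\in\mathcal H}\ h(x):=f(x)+g(x).\tag{1.2}$$
Here $f$ is convex and differentiable, and $g$ is proper, lower semicontinuous and convex. For each $\alpha>0$, the set $\Gamma$ consists of the fixed points of the forward-backward mapping
$$J(x,\alpha):=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)).$$

Sabach and Shtern [1] solved (1.1) by combining $J$ with a viscosity step. Shehu, Vuong and Zemkoho [2] added an inertial step in the manner of Polyak [3],
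$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad 0\le\theta_n\le\min\Big\{\mu_n,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\}.\tag{1.3}$$
A quotient with zero denominator is read as $+\infty$. We call $\{\tau_n\}$ the *safeguard*, since it guarantees $\|w_n-x_n\|\le\tau_n$. On-line restrictions of the inertia go back to Alvarez and Attouch [4].

Duan and Zhang [5] used the same safeguard for alternated and multi-step inertia. Suantai, Jailoka and Hanjing [6] combined it with a variant of the linesearch of Bello Cruz and Nghia [7]. Sae-jia and Suantai [8] then introduced a second inertial term with a negative coefficient.

> **Algorithm 1** (Sae-jia and Suantai [8])
>
> **Input:** $x_{-1},x_0,x_1\in\mathcal H$, a contraction $F$, and $\mu_n,\tau_n>0$, $\rho_n<0$, $\gamma_n\in(0,1)$.
>
> **Step 1.** With $\theta_n=\min\{\mu_n,\tau_n/\|x_n-x_{n-1}\|\}$ and $\delta_n=-\min\{|\rho_n|,\tau_n/\|x_{n-1}-x_{n-2}\|\}$, put
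> $$w_n=x_n+\theta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}).$$
> **Step 2.** Put $z_n=J(w_n,\alpha_n)$ and $y_n=J(z_n,\beta_n)$, where $\alpha_n,\beta_n\in(0,\sigma]$ come from the linesearch of [7].
>
> **Step 3.** Put $x_{n+1}=\gamma_nF(x_n)+(1-\gamma_n)y_n$.

They proved strong convergence when $\nabla f$ is uniformly continuous, $\inf_n\alpha_n>0$, $\gamma_n\to0$, $\sum_n\gamma_n=\infty$ and $\tau_n=o(\gamma_n)$. Their evidence for acceleration is numerical. In their experiments, the safeguard is $1/(n+1)^2$ for the methods of [2, 5], $10^{50}/n^2$ for that of [6], and $33\cdot10^{20}/n$ for their own.

For Lipschitz gradients, two extreme cases are understood. Without inertia, the worst-case error in (1.2) has order $1/N$. With unrestricted inertia it has order $1/N^2$ [9, 10, 11], which is optimal [12, 13]. This leaves two questions. *How much acceleration does a given safeguard permit? Can additional inertial terms make better use of it?*

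We answer both for the inner problem (1.2), assuming that $\nabla f$ is Lipschitz continuous, $\mathcal H$ is infinite-dimensional and $\{n\tau_n\}$ is nonincreasing. All three safeguards above satisfy the last condition. Let $\mathcal E_N$ be the least worst-case error of a deterministic safeguarded method with bounded stepsizes, started within distance $R$ of a minimizer (Definitions 2.1 and 2.2). Theorems 3.1 and 3.2 give the formula in the abstract, with these consequences.

| Safeguard $\tau_n$ | Least worst-case error $\mathcal E_N$ |
|---|---|
| $o\big(1/(n\sqrt{\ln n})\big)$ | $\Theta(N^{-1})$ |
| $c/\big(n\sqrt{\ln(n+1)}\big)$ | $N^{-p+o(1)}$, where $p=\max\{1,\ 8c^2/(R^2+4c^2)\}$ |
| $c/\big(n\ln^b(n+1)\big)$, $0<b<\frac12$ | $N^{-2}\exp\big((\frac12+o(1))R^2c^{-2}\ln^{2b}N\big)$ |
| $c/n$ | $\Theta(N^{-2})$ |

In the critical second row, the exponent depends on the initial distance. The upper bounds are attained by (1.3) with a Nesterov-type sequence $\{\mu_n\}$ and no viscosity step. The lower bounds allow any displacement of length at most $\tau_n$, two forward-backward steps per iteration, and a linesearch.

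Our proofs build on earlier ideas. The upper bound starts from the energy used for unclipped inertia in [11, 14, 15]. Clipping can increase that energy, so we truncate it and introduce a second energy. The lower bound uses smoothed maxima of affine functions with adaptively chosen orthogonal directions, as in [12, 13]. The new feature is that the affine pieces are released according to the distance travelled.

On path lengths, the closest work we know is that of Gupta, Balakrishnan and Ramdas [16]. For gradient descent on quadratics in high dimension, they found growth of order the square root of the logarithm of the condition number. Theorem 4.3 below concerns all deterministic local methods on smooth convex functions and identifies the leading constant. Movement costs also appear in convex body chasing [17], where whole sets are revealed to the player. The recent lower bounds in [18, 19] concern a different restriction, namely acceleration by stepsizes alone.

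Section 2 contains the definitions and standard lemmas. The two bounds are proved in Section 3. Section 4 applies them to particular safeguards and to path lengths, and Section 5 concludes.

## 2. Preliminaries and lemmas

Throughout, $\mathcal H$ is an infinite-dimensional real Hilbert space, $x_1\in\mathcal H$, $L,R>0$, $\sigma\ge1/L$ and $\{\tau_n\}\subset[0,\infty)$. We write $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$ and $J(x,0)=x$.

Let $\mathcal P(L,R)$ be the class of problems (1.2) in which $\nabla f$ is $L$-Lipschitz and some $x^*\in\Gamma$ satisfies $\|x_1-x^*\|\le R$.

**Definition 2.1.** A *$\{\tau_n\}$-safeguarded method* is a deterministic rule which, for $n\ge1$, chooses $w_n\in\mathcal H$ and $\alpha_n,\beta_n\in[0,\sigma]$ and generates
$$\|w_n-x_n\|\le\tau_n,\qquad z_n=J(w_n,\alpha_n),\qquad x_{n+1}=J(z_n,\beta_n).$$
The rule knows $g$ and all the parameters. It learns about $f$ by inspecting first $\{x_1\}$ and then, in iteration $n$, the three sets
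$$[x_n,w_n],\qquad\{J(w_n,\alpha):0\le\alpha\le\sigma\},\qquad\{J(z_n,\beta):0\le\beta\le\sigma\},$$
each as soon as it is determined. Every choice must be the same for two functions that agree on a neighbourhood of the sets inspected so far.

Steps 1 and 2 of Algorithm 1 form a $\{2\tau_n\}$-safeguarded method. Any further displacement, such as a viscosity step, can be included by adding a bound on its length to the next safeguard.

**Definition 2.2.** For $N\ge2$, put
$$\mathcal E_N:=\inf_{\text{methods}}\ \sup_{\mathcal P(L,R)}\big(h(x_N)-\min h\big),$$
where the infimum is over all $\{\tau_n\}$-safeguarded methods. For $\kappa>0$, put
$$S(n,N):=\sum_{k=n}^{N-1}\tau_k,\qquad\Lambda_\kappa(N):=\max\Big\{N,\ \min_{1\le n\le N}n^2\exp\Big(\frac{\kappa S(n,N)^2}{R^2}\Big)\Big\}.$$

We also use $H_n:=\sum_{k<n}1/k$, which satisfies $\ln(N/n)\le H_N-H_n\le\ln(N/n)+1$ for $1\le n\le N$.

**Lemma 2.1** ([10, 11]). *If $\nabla f$ is $L$-Lipschitz and $x=J(w,1/L)$, then*
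$$h(x)+\tfrac L2\|x-u\|^2\le h(u)+\tfrac L2\|w-u\|^2\qquad\forall u\in\mathcal H.$$

**Lemma 2.2** ([20]). *Let $\psi:\mathcal H\to\mathbb R$ be continuous and convex. Its Moreau envelope $f(x)=\min_z\{\psi(z)+\frac12\|x-z\|^2\}$ is convex and has the same minimum and minimizers as $\psi$. The mappings $\operatorname{prox}_\psi$ and $\nabla f$ are nonexpansive, and*
$$\nabla f(x)=x-\operatorname{prox}_\psi(x)\in\partial\psi(\operatorname{prox}_\psi(x)).$$

**Lemma 2.3** ([20]). *If $f$ is convex and $\nabla f$ is $1$-Lipschitz, then $I-\nabla f$ is nonexpansive and*
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\qquad\forall x,y\in\mathcal H.$$

In the proofs of the theorems and lemmas below we take $L=R=1$ and $x_1=0$. The general case follows by rescaling, which replaces $\tau_n$ by $\tau_n/R$, $\sigma$ by $\sigma L$, and $h$ by $h/(LR^2)$.

## 3. Main results

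In this section we use the following condition.

**Assumption 3.1.** The sequence $\{n\tau_n\}$ is nonincreasing.

### 3.1. The upper bound

We analyze the standard clipped scheme. It uses neither $R$ nor $N$.

> **Algorithm 2** A safeguarded inertial forward-backward algorithm
>
> **Initialization:** Choose $x_0=x_1\in\mathcal H$, $a\ge100$ and $\{\tau_n\}$.
>
> **Step 1.** Compute the inertial step:
> $$\theta_n=\min\Big\{\frac{n-1}{n+a},\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\},\qquad w_n=x_n+\theta_n(x_n-x_{n-1}).$$
> **Step 2.** Compute $x_{n+1}=J(w_n,1/L)$, increase $n$ by one and repeat.

Fix a problem in $\mathcal P(1,1)$ and a minimizer $x^*$ with $\|x_1-x^*\|\le1$. Put
$$t_n=n+a,\quad v_n=w_n-x_n,\quad d_n=\|x_{n+1}-x_n\|,\quad G_n=h(x_n)-h(x^*),\quad W_n=G_n+\tfrac12\|v_n\|^2,$$
$$r_n=\tfrac12\|x_n-x^*\|^2,\quad p_n=\langle v_n,x^*-x_n\rangle,\quad q_n=\langle x_{n+1}-x_n,x^*-x_{n+1}\rangle.$$
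Then $\|v_{n+1}\|=\theta_{n+1}d_n$ and $p_{n+1}=\theta_{n+1}q_n$. Lemma 2.1 with $u=x_n$ and with $u=x^*$ gives
$$G_{n+1}+\tfrac12d_n^2\le W_n,\tag{3.4}$$
$$r_n-r_{n+1}=q_n+\tfrac12d_n^2\ge p_n+G_{n+1}-\tfrac12\|v_n\|^2.\tag{3.5}$$
In particular, $\{W_n\}$ is nonincreasing. Under Assumption 3.1, so are $\{\tau_n\}$ and $\{t_n\tau_n\}$.

The first lemma shows that the iterates stay in almost the initial ball, and that the full accelerated rate holds while the safeguard is large.

**Lemma 3.4.** *Under Assumption 3.1, for every $n\ge2$,*
$$W_n\le1\qquad\text{and}\qquad\|x_n-x^*\|^2\le1+46/a.$$
*If also $t_n\tau_n\ge3$, then $W_n\le2a/n^2$.*

*Proof.* Put $b_n=t_{n-1}^2-a^2=(n-1)(n-1+2a)$. For $n\ge2$,
$$n^2+2n\le b_n,\qquad b_{n+1}\le b_n+2t_n\le t_n^2,\qquad\frac{b_{n+1}}{b_n}\le\frac{n^2}{(n-1)^2}\le1+\frac6n.\tag{3.6}$$
Let $s_n=\min\{t_n\tau_n,3\}$ and $Z_n=b_nG_n+\frac12t_n^2\|v_n\|^2$, so that $b_nW_n\le Z_n$. Define
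$$A_n=2ar_n+Z_n+(s_n^2-2t_np_n)^+,\qquad B_n=2ar_n+\tfrac a6s_n^2+2t_np_n^-,\qquad\Phi_n=\min\{A_n,B_n\}.$$
We claim that, for $n\ge2$,
$$\Phi_n<\tfrac32a\quad\Longrightarrow\quad\Phi_{n+1}\le\Phi_n+30\big(\sqrt{W_n}-\sqrt{W_{n+1}}\big).\tag{3.7}$$
Write $s=s_n$, $d=d_n$, $q=q_n$ and $\vartheta=t_{n+1}\theta_{n+1}\in[0,n]$.

*Case 1: $A_n\le B_n$.* Then $Z_n\le as^2/6$. We have
$$A_{n+1}=2ar_{n+1}+b_{n+1}G_{n+1}+\chi(\vartheta),\qquad\chi(y):=\tfrac12y^2d^2+(s_{n+1}^2-2yq)^+.$$
If $\vartheta<n$, the safeguard is active, so $\vartheta d=t_{n+1}\tau_{n+1}\ge s_{n+1}$. Then $y\chi'(y)\ge y^2d^2-s_{n+1}^2\ge0$ for almost every $y>\vartheta$. Thus $\chi(\vartheta)\le\chi(n)$ whether or not the safeguard is active, and
$$A_{n+1}\le2ar_{n+1}+\widehat Z+(s^2-2nq)^+,\qquad\widehat Z:=b_{n+1}G_{n+1}+\tfrac12n^2d^2.$$

Suppose that $2nq\le s^2$. Combining $b_n$ times (3.4) with $2t_n$ times (3.5) gives
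$$2ar_{n+1}+(b_n+2t_n)G_{n+1}+\tfrac12(b_n-2n)d^2-2nq\le2ar_n+b_nG_n+\tfrac12(b_n+2t_n)\|v_n\|^2-2t_np_n.$$
By (3.6), it follows that $2ar_{n+1}+\widehat Z-2nq\le2ar_n+Z_n-2t_np_n$. Hence $A_{n+1}\le A_n$.

Suppose that $2nq>s^2$. Then $2a(r_n-r_{n+1})\ge as^2/n$, while (3.4) and (3.6) give
$$\widehat Z\le b_{n+1}W_n\le(1+6/n)Z_n\le Z_n+as^2/n.$$
Again $A_{n+1}\le A_n$.

*Case 2: $B_n<A_n$.* Since $B_n<3a/2$, we have $s=t_n\tau_n<3$, and so $\vartheta d\le s$. Put $P=r_n-r_{n+1}$ and $Y=G_{n+1}-\frac12\tau_n^2$. By (3.5),
$$P\ge Y-p_n^-,\qquad2t_{n+1}p_{n+1}^-=\vartheta(d^2-2P)^+.$$
As $a+\vartheta\le t_n$, we obtain
$$2ar_{n+1}+2t_{n+1}p_{n+1}^-\le2ar_n+2t_np_n^--2aY+\vartheta(d^2-2Y)^+.\tag{3.8}$$
We also note that
$$d^2\ge\max\{G_{n+1},2\tau_n^2\}\quad\Longrightarrow\quad sd\le30\big(\sqrt{W_n}-\sqrt{W_{n+1}}\big).\tag{3.9}$$
Indeed, in that situation $W_n\ge G_{n+1}+d^2/2$ and $W_{n+1}\le G_{n+1}+d^2/4$, so the square roots differ by at least $d/10$.

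If $G_{n+1}\ge2\tau_n^2$, then $2Y\ge G_{n+1}$. The last term of (3.8) vanishes when $d^2\le G_{n+1}$ and is at most $sd$ otherwise. So (3.9) bounds $B_{n+1}$ by the right side of (3.7).

If $G_{n+1}<2\tau_n^2$, then $Z_{n+1}\le\frac52s^2$. Since $Y\ge-\frac12\tau_n^2$, the last two terms of (3.8) add up to at most $s^2+sd$. Hence
$$A_{n+1}\le B_n-\tfrac a6s^2+\tfrac92s^2+sd.$$
This is at most $B_n$ when $d\le s$, and (3.9) applies when $d>s$. The claim (3.7) is proved.

Since $v_1=0$, (3.5) gives $G_2+r_2\le\frac12$. Therefore $d_1\le2$, $t_2\|v_2\|\le2$, $t_2|p_2|\le2$, $W_2\le1$ and $A_2\le a+16$. By induction, (3.7) yields
$$2ar_n\le\Phi_n\le a+46<\tfrac32a\qquad\forall n\ge2.$$
Finally, if $t_n\tau_n\ge3$, then $B_n\ge3a/2$, and so $n^2W_n\le Z_n\le A_n=\Phi_n\le2a$. □

The next lemma treats the period in which the energy is large compared with $n^{-2}$. During this period, the available length must reduce either $\ln W_n$ or $r_n$. The parameter $\lambda$ balances these two effects.

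**Lemma 3.5.** *Let Assumption 3.1 hold and let $\epsilon=46/a$. There is $C>0$, depending only on $a$, such that for all $\lambda\ge0$ and $N\ge2$,*
$$W_N\le C\max_{1\le n\le N}n^{-2}\exp\big(\tfrac12\lambda^2-2(1-\epsilon)\lambda S(n,N)\big).$$

*Proof.* Let $K\ge2a$ be a sufficiently large constant depending only on $a$, and put $Q=K(1+\lambda)^4$. Let $m$ be the largest index in $[2,N]$ with $W_m\le Q/m^2$. It exists because $W_2\le1$. If $m\ge N-1$, then $W_N\le4Q/N^2$, and the term $n=N$ gives the result. So let $m\le N-2$.

For $m<n\le N$ we have $W_n>Q/n^2$. Lemma 3.4 then gives $n>\sqrt Q$, $\tau_n\le3/n$ and $|p_n|\le2\tau_n$. For these $n$, define
$$\xi_n=(2\tau_n-\lambda p_n)^+,\qquad U_n=W_n+\tfrac12\xi_n^2.$$
Since $\xi_n\le6(1+\lambda)/n$, for large $K$ we have
$$\lambda\xi_n\le6/\sqrt K\le\epsilon/2,\qquad U_n\le(1+18/K)W_n.\tag{3.10}$$

Fix $m<n<N$ and write $\theta=\theta_{n+1}$, $\xi=\xi_{n+1}$, $d=d_n$, $q=q_n$. By convexity of $t\mapsto(t^+)^2$, the inequality $\tau_{n+1}\le\tau_n$, and (3.5),
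$$\tfrac12\xi^2-\tfrac12\xi_n^2\le\lambda\xi(p_n-p_{n+1})\le\lambda\xi\big[(1-\theta)q+\tfrac12d^2-G_{n+1}+\tfrac12\tau_n^2\big].$$
By (3.4), $W_{n+1}-W_n\le-\frac12(1-\theta^2)d^2$. We add these inequalities and use
$$\tfrac12d^2\le(1-\theta)^2d^2+\tau_n^2,\qquad\lambda\xi\le\tfrac12,\qquad G_{n+1}\ge W_{n+1}-\tfrac12\tau_n^2.$$
The result is
$$U_{n+1}-U_n\le(1-\theta)(\lambda\xi q-\theta d^2)-\lambda\xi(W_{n+1}-2\tau_n^2).\tag{3.11}$$

If the safeguard is active, then $\tau_{n+1}=\theta d$, and hence
$$\lambda\xi q=\theta\,\lambda q\,(2d-\lambda q)^+\le\theta d^2.$$
Otherwise $\theta=n/t_{n+1}$, and $(1-\theta)q=(a+1)p_{n+1}/n\le6(a+1)/n^2$. In both cases,
$$U_{n+1}-U_n\le-\lambda\xi\Big(W_{n+1}-\frac{6a+24}{n^2}\Big)\le-\Big(1-\frac\epsilon2\Big)\lambda\xi\,U_{n+1}.$$
The last step holds for large $K$, by (3.10) and $W_{n+1}>K/(4n^2)$. Since $\lambda\xi\le\epsilon/2$, we conclude that
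$$\ln U_{n+1}\le\ln U_n-(1-\epsilon)\lambda\xi_{n+1}.$$

For the same indices, $G_{n+1}\ge\frac12\tau_n^2$, so (3.5) gives $p_n\le r_n-r_{n+1}$. Therefore, by Lemma 3.4,
$$\sum_{n=m+2}^N\xi_n\ge\sum_{n=m+2}^{N-1}(2\tau_n-\lambda p_n)\ge2S(m+2,N)-\tfrac12(1+\epsilon)\lambda.$$
As $U_{m+1}\le2Q/m^2\le8Q/(m+2)^2$, we obtain
$$W_N\le\frac{8K(1+\lambda)^4}{(m+2)^2}\exp\big(\tfrac12(1-\epsilon^2)\lambda^2-2(1-\epsilon)\lambda S(m+2,N)\big).$$
The function $(1+\lambda)^4e^{-\epsilon^2\lambda^2/2}$ is bounded, and the lemma follows. □

**Theorem 3.1.** *Let Assumption 3.1 hold, let $a\ge100$ and put $\kappa=2(1-46/a)^2$. For every problem in $\mathcal P(L,R)$, Algorithm 2 satisfies*
$$h(x_N)-\min h\le\frac{C\,LR^2}{\Lambda_\kappa(N)}\qquad\forall N\ge2,$$
*where $C$ depends only on $a$. Consequently, $\mathcal E_N\le C_\kappa LR^2/\Lambda_\kappa(N)$ for every $\kappa\in(0,2)$, with $C_\kappa$ depending only on $\kappa$.*

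*Proof.* We first show that $W_N\le C/N$. We may assume $N\ge4$. Let $m=\lceil N/2\rceil$. If $t_m\tau_m\ge3$, then $W_N\le W_m\le8a/N^2$. Otherwise $\tau_n\le6/N$ for $n\ge m$, and (3.5) gives
$$W_N\le W_{n+1}\le r_n-r_{n+1}+2\tau_n+\tau_n^2\qquad(m\le n<N).$$
Averaging over these $n$ proves the bound.

Next, let $\bar S$ be the piecewise affine function on $[0,H_N]$ with $\bar S(H_n)=S(n,N)$. Its slopes are $-n\tau_n$, so it is convex and nonincreasing. Let $y_*$ minimize $2y+\kappa\bar S(y)^2$, and put $S_*=\bar S(y_*)$. The convex function
$$y\mapsto2y+\kappa\big(2S_*\bar S(y)-S_*^2\big)$$
has the same value and the same one-sided derivatives at $y_*$. Hence it is also minimized at $y_*$.

Let $n_*$ be the least index with $H_{n_*}\ge y_*$. For every $1\le n\le N$,
$$2\ln n+\kappa\big(2S_*S(n,N)-S_*^2\big)\ge2y_*+\kappa S_*^2-2\ge2\ln n_*+\kappa S(n_*,N)^2-4.$$
Lemma 3.5 with $\lambda=2(1-\epsilon)S_*$ now gives
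$$W_N\le Ce^4n_*^{-2}\exp\big(-\kappa S(n_*,N)^2\big).$$
The two bounds on $W_N$ prove the first statement. The second follows by taking $a$ large, since $\Lambda_\kappa$ is nondecreasing in $\kappa$. □

### 3.2. The lower bound

We take $g=0$, so that every inspected set is a segment. We construct $f$ while the method runs.

A *piece* is an affine function $\ell(x)=u-\nu^{-1/2}\langle e,x\rangle$, with a unit *direction* $e$, a *height* $u>0$ and a *weight* $\nu>0$. Its *cost* is $\nu u^2$. Given finitely many pieces $\ell_i$ with orthogonal directions, let $f$ be the Moreau envelope of $\psi=\max\{0,\max_i\ell_i\}$. Then $\min f=0$, and the minimum is attained at $\sum_i\sqrt{\nu_i}\,u_ie_i$. Thus the problem lies in $\mathcal P(1,1)$ whenever the total cost is at most $1$.

For a nonempty subfamily $I$ of the pieces, put
$$\nu_I=\sum_{i\in I}\nu_i,\qquad\Psi_I=\sum_{i\in I}\nu_i\ell_i.$$

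**Lemma 3.6.** *For every $x\in\mathcal H$, the following hold.*

1. *$\|\nabla\Psi_I\|=\sqrt{\nu_I}$ and $\langle\nabla\Psi_I,\nabla f(x)\rangle\le1$.*
2. *$f(x)\ge(\Psi_I(x)-1)/\nu_I$.*
3. *Suppose that finitely many pieces are added, with directions orthogonal to $x$ and to the existing directions, and with heights less than $(\Psi_I(x)-1)/\nu_I$. Then $f$ does not change on a neighbourhood of $x$.*

*Proof.* We have $\nabla\Psi_I=-\sum_{i\in I}\sqrt{\nu_i}\,e_i$. By Lemma 2.2, $\nabla f(x)=-\sum_i\lambda_i\nu_i^{-1/2}e_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. This proves (1).

For $z=\operatorname{prox}_\psi(x)=x-\nabla f(x)$, we get
$$f(x)\ge\psi(z)\ge\Psi_I(z)/\nu_I\ge(\Psi_I(x)-1)/\nu_I,$$
which proves (2).

In (3), each new direction is orthogonal to $z$, so each new piece is strictly below $\psi$ at $z$. By continuity, the same holds at $\operatorname{prox}_\psi(x')$ for $x'$ near $x$. The new maximum is at least $\psi$ everywhere and equals $\psi$ at this point. Hence the envelope at $x'$ is unchanged. □

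Whenever the method is about to inspect a segment, we may add pieces. We then answer with the current envelope. Each new direction is chosen orthogonal to all previous directions, all previously inspected segments and the present segment. If Lemma 3.6(3) applies at every inspected point to all later pieces, the resulting run is the run of the method on the final $f$.

Fix a positive, strictly decreasing $C^1$ function $V$ on $(0,\infty)$. Let $I$ consist of all pieces added from a certain moment on. We say that $x$ is *held at level $u$* if
$$\nu_I=V(u)\qquad\text{and}\qquad\Psi_I(x)\ge uV(u)+2.$$
By Lemma 3.6, we then have $f(x)>u$, and later pieces of height at most $u$ do not change $f$ near $x$.

To *start* at a level $u$ with $uV(u)\ge2$, we let $I$ consist of one new piece of weight $V(u)$ and height $u+2/V(u)\le2u$. Its cost is at most $4u^2V(u)$, and the current iterate is then held at level $u$.

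**Lemma 3.7.** *Let $x$ be held at level $u$, let $0<u'<u$, and let $X$ be a segment starting at $x$. Suppose that either*

1. *the length of $X$ is less than $\int_{u'}^u\sqrt{V(t)}\,dt$, or*
2. *$X=[x,x-\sigma\nabla f(x)]$ and $\sigma<\int_{u'}^uV(t)\,dt$.*

*Then finitely many pieces can be added so that every point of $X$ is held at level $u'$. Their heights lie in $[u',u]$, and their total cost is at most $\int_{u'}^ut^2|V'(t)|\,dt$.*

*Proof.* Choose a partition $u=u_0>\dots>u_m=u'$ so fine that the assumed inequality remains true for the Riemann sum evaluated at $u_0,\dots,u_{m-1}$. For $1\le i\le m$, add a piece of height $u_i$ and weight $V(u_i)-V(u_{i-1})$. The stated cost bound is immediate. Let $\Psi_i$ denote $\Psi_I$ after $i$ additions.

Let $y\in X$. In case (1), split $[x,y]$ into consecutive parts $[y_i,y_{i+1}]$, $0\le i<m$, of lengths at most $(u_i-u_{i+1})\sqrt{V(u_i)}$. In case (2), split it so that the stepsize increases by at most $(u_i-u_{i+1})V(u_i)$ on the $i$-th part. The new pieces are constant on $X$, so Lemma 3.6(1) gives, in both cases,
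$$\Psi_i(y_{i+1})\ge\Psi_i(y_i)-(u_i-u_{i+1})V(u_i).$$
If $\Psi_i(y_i)\ge u_iV(u_i)+2$, it follows that
$$\Psi_{i+1}(y_{i+1})\ge u_{i+1}V(u_i)+2+u_{i+1}\big(V(u_{i+1})-V(u_i)\big)=u_{i+1}V(u_{i+1})+2.$$
Induction on $i$ completes the proof. □

**Theorem 3.2.** *Let Assumption 3.1 hold and let $\kappa>2$. There is $c>0$, depending only on $\kappa$ and $\sigma L$, such that*
$$\mathcal E_N\ge\frac{c\,LR^2}{\Lambda_\kappa(N)}\qquad\forall N\ge2.$$
*The bound already holds for problems with $g=0$.*

*Proof.* Fix a safeguarded method. Choose $\eta\in(0,\frac1{10}]$ with $\sqrt{2/\kappa}\le1-3\eta$. Let $n_0$ attain the minimum in the definition of $\Lambda_\kappa(N)$. Define $\Lambda$, $T$, $\rho$ and $n_1$ by
$$\Lambda=e^{6/\eta^2}\Lambda_\kappa(N)=n_0^2e^T,\qquad\rho=(2T)^{-1/2},\qquad n_1=\lceil n_0e^{\eta T}\rceil.$$
Then $T\ge6/\eta^2+\kappa S(n_0,N)^2$ and $N\le\Lambda$. Consequently,
$$S(n_0,N)/\rho\le(1-3\eta)T,\qquad n_1^2e^{(1-2\eta)T}\le4\Lambda,\qquad N^{\eta/2}\le n_1.\tag{3.12}$$
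Before iteration $n_1$ we restrict what the method learns. After that, we use the restriction on its movement.

*Step 1: the first phase.* Let $m=\min\{n_1,N\}$, $M=3m$ and $\nu=32M^3/\eta$. At most $M$ sets are inspected before $x_m$ is produced. For the $j$-th of them, add a piece of weight $\nu$ and height $2(2M-j)/\nu$. These pieces cost at most $16M^3/\nu=\eta/2$ in total.

Apply Lemma 3.6 on the $j$-th set, with $I$ consisting of the $j$-th piece alone. There,
$$\frac{\Psi_I-1}{\nu_I}=\frac{2(2M-j)-1}{\nu}\ge\frac M\nu=\frac{\eta}{288m^2}.$$
Thus the answers are unaffected by later pieces of this phase. They are also unaffected by further pieces of height less than $\eta/(288m^2)$.

If $n_1\ge N$, we stop. Since $x_N$ lies in the last inspected set,
$$f(x_N)\ge\frac{\eta}{288N^2}\ge\frac{\eta}{1152\Lambda},$$
as required. From now on, let $n_1<N$.

*Step 2: the levels.* Let $\omega=c_0/\Lambda$, where $c_0>0$ will be chosen small in terms of $\eta$ and $\sigma$. Put $\zeta=\eta^2/10$ and
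$$V(t)=t^{-2}\big(\rho^2+\zeta(\omega/t)^{\eta/2}\big).$$
The first term will control the inertial displacements, and the second the gradient steps. For $n_1\le k\le N$, put
$$\pi_k=\frac1k\Big(\frac kN\Big)^{\eta/2},\qquad D_k=\sum_{l=k}^{N-1}\Big(\frac{\tau_l}\rho+3\pi_l\Big),\qquad\omega_k=\omega e^{D_k}.$$
Since $\sum_k\pi_k\le2/\eta$, (3.12) gives
$$D_{n_1}\le(1-2\eta)T,\qquad\omega_{n_1}\le4c_0/n_1^2.\tag{3.13}$$

We claim that, for small $c_0$,
$$\pi_k\,\omega_kV(\omega_k)>\sigma\qquad(n_1\le k<N).\tag{3.14}$$
Let $s=(H_N-H_k)/(H_N-H_{n_1})\in[0,1]$. By Assumption 3.1, $S(k,N)\le sS(n_1,N)$. Hence $D_k\le s(1-3\eta)T+6/\eta$, and
$$e^{(1+\eta/2)D_k}\le e^{7/\eta}e^{s(1-2\eta)T}.$$
Also $\ln(N/k)\ge s\ln(N/n_1)-1$. So (3.12) gives
$$\frac1{\pi_k}=N\Big(\frac kN\Big)^{1-\eta/2}\le eN^{1-s}\big(n_1N^{\eta/2}\big)^s\le eN^{1-s}n_1^{2s}.$$
Multiplying these bounds and using (3.12) again, we get $e^{(1+\eta/2)D_k}/\pi_k\le4e^{1+7/\eta}\Lambda$. Therefore
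$$\pi_k\omega_kV(\omega_k)\ge\frac{\zeta\pi_k}{\omega e^{(1+\eta/2)D_k}}\ge\frac{\zeta}{4e^{1+7/\eta}c_0},$$
which proves (3.14). We also require $8c_0<\eta/288$.

*Step 3: the second phase.* Since $\sigma\ge1$ and $\pi_{n_1}\le\frac12$, (3.14) allows us to start at level $\omega_{n_1}$, with $x_{n_1}$ held at that level.

Suppose that $x_k$ is held at level $\omega_k$. Apply Lemma 3.7 to the three segments of iteration $k$, lowering the logarithm of the level by $\tau_k/\rho+\pi_k$, $\pi_k$ and $\pi_k$, respectively.

- For $[x_k,w_k]$, condition (1) holds because $\sqrt{V(t)}\ge\rho/t$.
- For each gradient segment, condition (2) follows from (3.14), because $tV(t)$ is decreasing.

Thus $x_{k+1}$ is held at level $\omega_{k+1}$. By induction, $f(x_N)>\omega_N=c_0/\Lambda$.

The levels decrease, so the answers of this phase are unaffected by later pieces. By (3.13), every piece of this phase has height at most $8c_0/n_1^2$. The answers of the first phase are therefore unaffected as well.

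Finally, the total cost is at most
$$\frac\eta2+4(\rho^2+\zeta)+\int_\omega^{\omega_{n_1}}t^2|V'(t)|\,dt\le\frac\eta2+\eta^2+2\rho^2D_{n_1}+\frac{5\zeta}\eta\le1-\eta+\eta^2<1.$$
So the final problem lies in $\mathcal P(1,1)$, and the theorem follows. □

Theorems 3.1 and 3.2 also answer the second question of the introduction. For a given bound on the displacement, further inertial terms of either sign cannot improve on Algorithm 2 in the worst case, apart from constant factors and the arbitrarily small gap in $\kappa$. The same is true of a second forward-backward step and of a linesearch with bounded stepsizes.

## 4. Applications

### 4.1. Particular safeguards

**Corollary 4.1.** *Let Assumption 3.1 hold, fix $L,R,\sigma$ and $c>0$, and let $N\to\infty$.*

1. *If $\tau_n=o\big(1/(n\sqrt{\ln n})\big)$, then $\mathcal E_N=\Theta(1/N)$.*
2. *If $\tau_n=c/\big(n\sqrt{\ln(n+1)}\big)$, then*
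$$\lim_{N\to\infty}\frac{-\ln\mathcal E_N}{\ln N}=\max\Big\{1,\frac{8c^2}{R^2+4c^2}\Big\}.$$
3. *If $\tau_n=c/\big(n\ln^b(n+1)\big)$ with $0<b<\frac12$, then $\ln(N^2\mathcal E_N)\sim\dfrac{R^2}{2c^2}\ln^{2b}N$.*
4. *$\mathcal E_N=O(N^{-2})$ if and only if $\inf_nn\tau_n>0$. In that case, $\mathcal E_N=\Theta(N^{-2})$.*

*Proof.* (1) Here $S(1,N)=o(\sqrt{\ln N})$. The term $n=1$ shows that $\Lambda_\kappa(N)=N$ for each $\kappa$ and all large $N$.

(2) Uniformly in $n\le N$, we have $S(n,N)=2c(\sqrt{\ln N}-\sqrt{\ln n})+O(1)$. Write $\ln n=y^2\ln N$. The logarithm of the minimum in $\Lambda_\kappa(N)$, divided by $\ln N$, tends to
$$\min_{0\le y\le1}\Big\{2y^2+\frac{4\kappa c^2}{R^2}(1-y)^2\Big\}=\frac{4\kappa c^2}{R^2+2\kappa c^2}.$$
Now let $\kappa$ tend to $2$ from both sides.

(3) With $y=\ln(N/n)$, we have $S(n,N)\ge cy/\ln^bN$. Hence
$$2y-\frac{\kappa S(n,N)^2}{R^2}\le\frac{R^2\ln^{2b}N}{\kappa c^2}.$$
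Equality holds asymptotically when $y$ is asymptotic to the right side, which is $o(\ln N)$. Again let $\kappa\to2$.

(4) If $n\tau_n\ge c$ for all $n$, the same calculation with $b=0$ gives
$$N^2e^{-R^2/(\kappa c^2)}\le\Lambda_\kappa(N)\le N^2.$$
Otherwise $n\tau_n\to0$, and $S(\lceil\delta N\rceil,N)\to0$ for each $\delta\in(0,1)$. So $\Lambda_\kappa(N)=o(N^2)$. □

For $\tau_n=c/n$, this calculation gives $\Lambda_\kappa(N)/N^2\to e^{-R^2/(\kappa c^2)}$. With $\sigma L$ fixed, the lower and upper limits of $N^2\mathcal E_N/(LR^2)$ are therefore both
$$\exp\Big(\big(\tfrac12+o(1)\big)\frac{R^2}{c^2}\Big)\qquad\text{as }R/c\to\infty.$$
Choosing $c$ much smaller than the initial distance thus carries an exponential penalty.

Of the safeguards used in the experiments of [8], $1/(n+1)^2$ and $10^{50}/n^2$ fall under (1), whereas $33\cdot10^{20}/n$ permits the rate $N^{-2}$. These are asymptotic worst-case statements and do not predict performance on a particular data set.

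### 4.2. Arbitrary safeguards

A lower bound also holds without Assumption 3.1.

**Proposition 4.1.** *For every $\{\tau_n\}\subset[0,\infty)$, $\kappa>2$ and $N\ge2$,*
$$\mathcal E_N\ge\frac{c\,LR^2}{N}\exp\Big(-\frac{\kappa S(1,N)^2}{R^2}\Big),$$
*where $c>0$ depends only on $\kappa$ and $\sigma L$.*

*Proof.* Take $L=R=1$, $S=S(1,N)$, $\rho=1/(2S+4)$ and $V(t)=\rho^2/t^2$. Start at level $u_0=\rho^2/(2\sigma N)$, for which $u_0V(u_0)=2\sigma N$.

In iteration $k$, Lemma 3.7 applies with logarithmic decrements $\tau_k/\rho+1/N$, $1/N$ and $1/N$. The total decrement is at most $S/\rho+3$. Hence the total cost is at most
$$4\rho^2+2\rho^2(S/\rho+3)=1-4\rho+10\rho^2\le1.$$
Finally, $f(x_N)\ge u_0e^{-2S^2-4S-3}\ge ce^{-\kappa S^2}/N$. □

Thus every summable safeguard gives $\mathcal E_N=\Theta(1/N)$, the upper bound being that of the method without inertia. This includes perturbations with prescribed summable lengths, as used in superiorization [21].

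### 4.3. The distance needed to minimize a convex function

We now drop the forward-backward structure. A *local method* deterministically chooses points $y_1=x_1,y_2,\dots,y_M$, each from the behaviour of $f$ near the preceding points. The number $M$ is fixed in advance but may be arbitrarily large.

Consider the local methods that guarantee $f(y_M)-\min f\le\varepsilon$ for all problems in $\mathcal P(L,R)$ with $g=0$. Let $\mathcal D(\varepsilon)$ be the infimum, over these methods, of the worst-case length $\sum_k\|y_{k+1}-y_k\|$.

**Theorem 4.3.** *For $0<\varepsilon\le e^{-2}LR^2$,*
$$\Big|\mathcal D(\varepsilon)-R\sqrt{\tfrac12\ln(LR^2/\varepsilon)}\Big|\le3R.$$
*Gradient descent with stepsize $1/L$ satisfies the upper bound.*

*Proof.* Put $T=\ln(1/\varepsilon)\ge2$ and $\rho=(2T)^{-1/2}$. Let
$$l_*=\rho\big(T-1-\ln(4T)\big)\ge\sqrt{T/2}-2.$$
For the lower bound we may assume $l_*>0$. Take $V(t)=\rho^2/t^2$ and start at level $u_0=1/(4T)$, for which $u_0V(u_0)=2$.

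Let $l_k$ be the length of the $k$-th segment chosen by the method. As long as $l_1+\dots+l_k\le l_*$, apply Lemma 3.7(1) with logarithmic decrement $l_k/\rho+2^{-k}$. The total decrement is at most $T-\ln(4T)$, so the level remains at least $\varepsilon$. The cost is at most
$$4\rho^2+2\rho^2\big(T-\ln(4T)\big)\le1.$$
If all segments could be treated in this way, we would have $f(y_M)>\varepsilon$. Hence the method travels farther than $l_*$ on an admissible function.

For the upper bound we use a discrete form of a classical weighted estimate for gradient flows [22]. Consider gradient descent, which is Algorithm 2 with $\tau_n=0$. By Lemma 2.3,
$$d_{n+1}\le d_n\le1,\qquad G_n-G_{n+1}\ge\tfrac12(d_n^2+d_{n+1}^2)\ge d_{n+1}^2.$$
By (3.5), $\sum_{n\ge2}G_n\le\frac12$. Thus $G_N\le\varepsilon$ for $N=\lceil1/(2\varepsilon)\rceil+1\le1/\varepsilon$, and
$$\sum_{n\ge2}(n-1)d_{n+1}^2\le\sum_{n\ge2}(n-1)(G_n-G_{n+1})\le\tfrac12.$$
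The Cauchy–Schwarz inequality now gives
$$\sum_{n<N}d_n\le2+\sqrt{H_N/2}\le\sqrt{T/2}+3.\qquad\square$$

## 5. Conclusions

For convex composite problems with Lipschitz gradient, and safeguards with $\{n\tau_n\}$ nonincreasing, we have determined the worst-case speed of deterministic safeguarded forward-backward methods with bounded stepsizes, including the constant $2$ in the exponent. The speed is governed by the permitted lengths $\tau_n$, and a single clipped inertial term attains it. Acceleration begins at order $1/(n\sqrt{\ln n})$ and is complete at order $1/n$. The square root reflects Theorem 4.3: reaching accuracy $e^{-T}LR^2$ requires travelling about $R\sqrt{T/2}$.

Our upper bound concerns the inner problem and uses the constant $L$. We have not shown that the same rate and safeguard are compatible with strong convergence to the solution of the outer problem (1.1).
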